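# Shared Arcs of Central Paths and the Identification of Generic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A central path identifies the objective of a linear program once the constraints are known. We ask whether it also identifies the constraints. Consider a program with $m\ge2$ free variables, at least $m+4$ inequalities, and algebraically independent data, as almost all data are. Let a second program in the same variables have arbitrary real data and any number of inequalities. We prove that if the two central paths share infinitely many points, then the objectives are proportional, and the second program consists of the inequalities of the first, each repeated equally often, together with inequalities parallel to the objective. The proof studies the central curve under perturbations of the right-hand side. The conclusion fails for simplices and for certain special data. The cases of $m+2$ and $m+3$ inequalities remain open.

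**Keywords:** Central Path, Central Curve, Identifiability, Linear Programming

## 1 Introduction

The central path depends on the inequalities that describe a feasible region, and not only on the region. Redundant inequalities move the analytic center [3], and enough of them can drag the path past every vertex of a Klee–Minty cube [6]. With this much freedom, one might expect to reproduce a given piece of a path with entirely different inequalities. We show that this is almost never possible if the inequalities outnumber the variables by at least four.

We work with the pair

$$(LP)\ \ \min\{cx: Ax=b,\ x\ge0\}\qquad\text{and}\qquad (LD)\ \ \max\{yb: yA\le c\},$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$, and $y$ and $c$ are row vectors. Our subject is $(LD)$, whose variables do not reveal the constraints, so we call $b$ the objective and $c$ the right-hand side. The data are *admissible* if $A$ has rank $m$, $b\ne0$, and both programs are strictly feasible. Put $s_i(y)=c_i-ya_i$. For each $\mu>0$, exactly one strictly feasible point $y(\mu)$ satisfies

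$$\sum_{i=1}^n\frac{a_i}{s_i(y)}=\frac b\mu. \tag{1}$$

The central path of $(LD)$ is the set $DCP_{(A,b,c)}=\{y(\mu):\mu>0\}\subset\mathbb R^m$.

In a study of perturbed central paths, Holder called two objectives similar if their paths meet, and he found the similarity classes. For inequality constraints his result reads as follows.

**Theorem 1.1 (Holder [11])** *If $DCP_{(A,b,c)}$ meets $DCP_{(A,b',c)}$, then $b'$ is a positive multiple of $b$ and the paths are equal.*

We ask what happens if all of the data, including the number of inequalities, may differ. One common point then says little, so we require infinitely many. Call a vector *parallel* to $b$ if it is a multiple of $b$, possibly zero. The left side of (1) stays parallel to $b$ if we rescale inequalities, repeat all of them equally often, or add inequalities whose normals are parallel to $b$. The question is whether any other change can preserve an arc.

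Real data are *generic* if their entries are algebraically independent over $\mathbb Q$. The non-generic data have measure zero. A set subscript selects columns or coordinates, the subscript $-i$ deletes the $i$th one, $e$ is the all ones vector, and $\operatorname{row}(A)$ is the complex row space. Table 1 lists the remaining notation.

| Notation | Explanation |
|---|---|
| $\mathbb K$, $\mathbb K_i$ | the algebraic closures in $\mathbb C$ of $\mathbb Q(A,b)$ and $\mathbb Q(A_{-i},b)$ |
| $V$ | $\{x\in\mathbb C^n: Ax\in\mathbb Cb\}$ |
| $\mathcal C(A,c)$ | the central curve $\{y\in\mathbb C^m:\text{all } s_i(y)\ne0,\ \sum_i a_i/s_i(y)\in\mathbb Cb\}$ |
| $Q(A)$ | $\{q\in\mathbb C^m: qb=1,\ \text{all } qa_i\neq0,\ \sum_i a_i/(qa_i)\in\mathbb Cb\}$ |

Table 1: Notation for a fixed objective $b$.

The paper has three aims, and $m\ge2$ in each. The first is to show that if $(A,b)$ is generic and $n\ge m+2$, then the central curve is irreducible for **every** $c\notin\operatorname{row}(A)$ (Theorem 3.1). The second, our main result, is to show that if $(A,b,c)$ is generic and $n\ge m+4$, then the changes listed above and rescaling the objective are the only ones that can preserve an arc (Theorem 5.1). The competing program may be degenerate and arbitrarily large, and the values of $\mu$ along the arc are not given. The third is to derive, for competitors of bounded size, versions for finitely many sample points and for data outside a hypersurface.

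The closest earlier work passes from the program to the curve. Bayer and Lagarias [2] observed that a central path lies on an algebraic curve. De Loera, Sturmfels, and Vinzant [5] found its degree and prime ideal for generic $b$ and $c$. Our perturbations reach special values of $c$, so we need more than their irreducibility statement. Catteau et al. [4] show that a cube and a cylinder can have a common central path. In algebraic geometry, a sufficiently large general hyperplane arrangement can be recovered from its logarithmic bundle [7], and an arrangement can be recovered from its Jacobian ideal [15]. Those results start from an object defined on the whole space. An arc gives only one curve, which may be one component among many of the competitor's central curve. We know of no earlier result that recovers the constraints from a central path.

## 2 Preliminary Results

This section describes the central curve at infinity and proves an identity for Laurent series. Until Section 5, the vector $c$ may be complex.

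**Assumption 1** *We have $n\ge m\ge2$, and $(A,b)$ is generic.*

The assumption passes to $(A_S,b)$ whenever $|S|\ge m$. Any $m$ columns of $[A\,|\,b]$ are independent. Hence a nonzero $x\in V$ has at least $m$ nonzero entries, and if $q\ne0$, then $qA$ has at most $m-1$ zero entries. The set $Q=Q(A)$ consists of the critical points of $\sum_i\ln(qa_i)$ on the hyperplane $qb=1$. The first part of the next lemma is well known [14].

**Lemma 2.1**

1. *$Q$ consists of $\binom{n-1}{m-1}$ nondegenerate critical points, all in $\mathbb K^m$.*
2. *A nonzero $q\in\mathbb C^m$ is a multiple of an element of $Q$ if, and only if, some nonzero $x\in V$ makes $x_i\,(qa_i)$ independent of $i$.*
3. *If $n\ge m+2$, then no nonzero quadratic form vanishes on $Q$.*

**Proof:** Let $q\in Q$ have imaginary part $v$. Since $vb=0$, we have $\sum_i va_i/(qa_i)=0$. The imaginary part of this equation is $-\sum_i(va_i)^2/|qa_i|^2=0$, so $q$ is real. The hyperplanes $qa_i=0$ are in general position in $\{qb=1\}$ and form $\binom{n-1}{m-1}$ bounded regions. The function $\sum_i\ln|qa_i|$ has a negative definite Hessian. It has one critical point in each bounded region. It has none in an unbounded region, where it increases along a recession direction. Since $Q$ is finite and defined over $\mathbb Q(A,b)$, it lies in $\mathbb K^m$.

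For part 2, an element of $Q$ admits $x_i=1/(qa_i)$. Conversely, let $x_i(qa_i)=\lambda$ for all $i$. The counts of zero entries above exclude $\lambda=0$. So $qAx=n\lambda\neq0$, which gives $qb\ne0$ and $q/(qb)\in Q$.

For part 3, consider the map $V\to\mathbb C^n/\mathbb Ce$ given by $x\mapsto(x_i\,qa_i)_i$. It is an $(n-1)\times(n-m+1)$ matrix of linear forms in $q$. By part 2, its maximal minors vanish in $\mathbb P^{m-1}$ exactly on $Q$. If the maximal minors of a $p\times r$ matrix of linear forms, $p\ge r$, define a set of codimension $p-r+1$, then they generate a Cohen–Macaulay ideal of degree $\binom p{r-1}$ [8]. Our ideal is therefore saturated and has degree $|Q|$. So it is the full homogeneous ideal of $Q$, and it is generated in degree $n-m+1\ge3$. ■

**Lemma 2.2** *For each $q\in Q$, the set $\mathcal C(A,c)$ has a branch*

$$y_q(z)=qz^{-1}+\sum_{j\ge0}y_{q,j}(c)\,z^j,\qquad y_q(z)\,b=z^{-1}, \tag{2}$$

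*which converges for small $z\ne0$. The entries of $y_{q,j}$ are homogeneous polynomials of degree $j+1$ over $\mathbb K$. Outside a bounded set, $\mathcal C(A,c)$ is the union of these branches. Each irreducible component is a curve that contains at least one of them.*

**Proof:** Write $y=Y/z$ with $Yb=1$. The defining condition becomes $\sum_i a_i/(Ya_i-zc_i)\in\mathbb Cb$. Since $q$ is nondegenerate, the Implicit Function Theorem gives a unique solution near $q$. It is a power series in the vector $zc$ with coefficients in $\mathbb K$, and this gives (2).

Suppose that $y^k\in\mathcal C(A,c)$, $\|y^k\|\to\infty$, and $y^k/\|y^k\|\to\hat q$. Normalize the vectors $(1/s_i(y^k))_i\in V$ and take a cluster point $x$. Then $x_i(\hat qa_i)$ is independent of $i$, so $\hat q$ is a multiple of some $q\in Q$. By local uniqueness, $y^k$ eventually lies on the branch of $q$.

Finally, $\mathcal C(A,c)$ is defined by $m-1$ equations. So each component has positive dimension and is unbounded, and the last statement follows. ■

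Let $F$ be a field of characteristic zero with a valuation $\nu:F\to\mathbb Z\cup\{\infty\}$ that vanishes on the nonzero integers. Call a formal Laurent series $h=\sum_jh_jz^j$ over $F$ *bounded* if the values $\nu(h_j)$ are bounded below. For bounded $h\ne0$ and $t\ge0$, put

$$\nu_t(h)=\min_j\,\bigl(\nu(h_j)+jt\bigr).$$

If $t>0$ is irrational, the minimum is attained at a single index, denoted $\operatorname{ind}_t(h)$. Since the dominant terms multiply, $\nu_t$ is then a valuation, and it extends to quotients of bounded series. If $\nu$ is trivial, $\operatorname{ind}_t(h)$ is the order of $h$ at $z=0$.

The next lemma is a complex relative of a fact from [1], namely that the slacks that move along a segment of a tropical central path all move at the same rate.

**Lemma 2.3** *Let $y=\sum_jy_jz^j$ be a row vector of bounded series, and let $t>0$ be irrational. Let $\alpha_k,\beta\in F^m$ and $\gamma_k\in F$, with $\beta\neq0$. Suppose that each series $\sigma_k=\gamma_k-y\alpha_k$ is nonzero and that*

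$$\sum_{k=1}^N\frac{\alpha_k}{\sigma_k}=g\beta$$

*for a scalar series $g$. Put $f=(y-y_0)\beta$. If $\operatorname{ind}_t(\sigma_1)\ne0$, then $f\ne0$ and $\operatorname{ind}_t(f)=\operatorname{ind}_t(\sigma_1)$.*

**Proof:** For $j\neq0$, multiply the identity on the left by $-y_jz^j$ to obtain

$$\sum_{k=1}^N\frac{\sigma_{k,j}z^j}{\sigma_k}=-g\,f_jz^j .$$

If $j\ne\operatorname{ind}_t(\sigma_k)$, the $k$th term has positive value under $\nu_t$. Otherwise it is $1$ plus a term of positive value. These ones cannot cancel. Hence $\nu_t(gf_jz^j)\ge0$ for all $j\ne0$, with equality at $j=\operatorname{ind}_t(\sigma_1)$. So this index minimizes $\nu(f_j)+jt$. ■

## 3 Irreducibility Under Arbitrary Perturbations of the Right-Hand Side

If $c\in\operatorname{row}(A)$, all of the hyperplanes share a point, and the central curve is a union of lines. In this section we show that no other $c$ splits the curve. We assume that $n\ge m+2$, so that $n\ge4$.

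Let $\mathcal G$ be the Galois group of $\mathbb K$ over $\mathbb Q(A,b)$. The first lemma uses the standard method of an irreducible incidence variety [10].

**Lemma 3.1** *$\mathcal G$ acts transitively on the ordered pairs of distinct elements of $Q$.*

**Proof:** We first show that $\mathcal R=\{r\in(\mathbb C^*)^n:\sum r_i=\sum1/r_i=n\}$ is irreducible of dimension $n-2$. It is the quotient, under scaling, of the hypersurface $(\sum r_i)(\sum1/r_i)=n^2$. With $\sigma=\sum_{i<n}r_i$ and $\tau=\sum_{i<n}1/r_i$, this equation is

$$\tau r_n^2+(\sigma\tau+1-n^2)r_n+\sigma=0.$$

The coefficients have no common factor, and the discriminant is

$$\bigl(\sigma\tau-(n-1)^2\bigr)\bigl(\sigma\tau-(n+1)^2\bigr).$$

At $r_2=\dots=r_{n-1}=1$ we have $\sigma\tau=(n-1)^2+(n-2)(r_1-1)^2/r_1$, so the discriminant has a simple zero and is not a square. The hypersurface is therefore irreducible.

Now treat $A$ and $b$ as complex variables. Let $\mathcal W$ be the variety of tuples $(A,b,q,q')$ in which $q$ and $q'$ are independent, $qA\ne q'A$, and

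$$\sum_i\frac{a_i}{qa_i}=\sum_i\frac{a_i}{q'a_i}=nb .$$

Suppose that $q$ and $q'$ are the first two unit vectors, and let $u$ and $u'$ be the first two rows of $A$. The conditions say that $(u_i'/u_i)_i\in\mathcal R\setminus\{e\}$, that each other row satisfies one nontrivial linear equation, and that $b$ is determined by $A$. This set is irreducible of dimension

$$n+(n-2)+(m-2)(n-1)=m(n-1).$$

The connected group $GL_m$ is transitive on independent pairs $(q,q')$. So $\mathcal W$ is irreducible of dimension $mn+m$.

For our generic $(A,b)$, any two distinct elements of $Q$ give a point of $\mathcal W$ of transcendence degree $mn+m$. Any two such points are conjugate over $\mathbb Q$. The conjugation fixes $(A,b)$ and extends to an element of $\mathcal G$. ■

Let $\partial_i$ be the derivation of $\mathbb Q(A,b)$ with $\partial_ia_i=b$, $\partial_ib=0$, and $\partial_ia_j=0$ for $j\ne i$. These derivations extend uniquely to $\mathbb K$, where they commute with each other and with $\mathcal G$. The operator $\partial=\partial_1\cdots\partial_n$ vanishes on every $\mathbb K_i$. The next proof examines $\partial$ near a collision of two critical points. The locus of such collisions is studied in [12].

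**Lemma 3.2** *For each $q\in Q$ we have $\partial\bigl(1/(qa_1)\bigr)\ne0$.*

**Proof:** The complex triples $(A,b,q)$ with $\sum_i a_i/(qa_i)=nb$ form an irreducible variety of dimension $mn+m$, and our triple is a generic point of it. By implicit differentiation, $\partial(1/(qa_1))$ is a rational function on this variety. It is defined over $\mathbb Q$ and is regular wherever $q$ is nondegenerate. So it suffices to find one point where it is nonzero.

Let $\omega_1,\dots,\omega_n$ be the roots of $t^n-t^{n-3}+1$. They are nonzero, and

$$\sum\omega_i=\sum\omega_i^2=0,\qquad\sum\omega_i^3=3.$$

The bilinear dot product has rank $n-3$ on $\{e,\omega\}^\perp$, so this space contains $m-2$ orthonormal vectors $\eta^2,\dots,\eta^{m-1}$. Let $b$ be the first unit vector, and let $A$ have rows $e+u,\omega,\eta^2,\dots,\eta^{m-1}$, where $u$ is small. Then $\partial_i=\partial/\partial u_i$. Write $q=(1,v_1,\dots,v_{m-1})$.

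The equations $\sum_i\eta^j_i/(qa_i)=0$ determine $v_2,\dots,v_{m-1}$ as holomorphic functions of $(u,v_1)$ of size $O(\|u\|+|v_1|^2)$. The remaining equation, $\sum_i\omega_i/(qa_i)=0$, becomes

$$3v_1^2-\omega\cdot u+O\bigl(\|u\|^2+\|u\||v_1|+|v_1|^3\bigr)=0 .$$

By Weierstrass preparation, $v_1=h(u)\pm\sqrt{\Delta(u)}$, where $h$ and $\Delta$ are holomorphic and $\Delta=\omega\cdot u/3+O(\|u\|^2)$. These critical points are nondegenerate if $\Delta\neq0$. It follows that $1/(qa_1)=h_0+h_1\sqrt\Delta$, with $h_0,h_1$ holomorphic and $h_1(0)=-\omega_1$. Hence

$$\partial\bigl(1/(qa_1)\bigr)=\partial h_0+h_2\,\Delta^{1/2-n},$$

where $h_2$ is holomorphic and

$$h_2(0)=-\omega_1\prod_{i=1}^n\Bigl(\tfrac32-i\Bigr)\frac{\omega_i}{3}\ne0 .$$

This function is unbounded near $u=0$, so it is not identically zero. ■

**Theorem 3.1** *Let $(A,b)$ be generic, with $m\ge2$ and $n\ge m+2$. For every $c\in\mathbb C^n\setminus\operatorname{row}(A)$, the curve $\mathcal C(A,c)$ is irreducible and lies in no affine hyperplane.*

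**Proof:** Take a component, and let $Q'\neq\emptyset$ index its branches. We apply the Residue Theorem to $df/s_1$, where $f=yb$, on the smooth projective model of the component. By (2), the residue on the branch of $q$ is $1/(qa_1)$.

Any other pole is a point $p$ at which $y$ is finite and $s_1(p)=0$. Let $S=\{i:s_i(p)=0\}$. This is a proper subset of the indices because $c\notin\operatorname{row}(A)$. By Lemma 2.3 with the trivial valuation, every $s_i$ with $i\in S$ vanishes at $p$ to the same order $d$ as $f-f(p)$. So the limit at $p$ of the vector $\bigl((f-f(p))/s_i\bigr)_i$ is an element $x\in V$ with support $S$.

Therefore $|S|\ge m$ and $A_S$ has rank $m$, so $(y-y(p))/(f-f(p))$ has a limit $v$. We have $vb=1$ and $x_i=-1/(va_i)$ for $i\in S$, which means that $v\in Q(A_S)$. The residue at $p$ is $-d/(va_1)$. It lies in $\mathbb K_i$ for any $i\notin S$, and so it is annihilated by $\partial$.

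Put $\delta_q=\partial(1/(qa_1))$. Applying $\partial$ to the sum of the residues, and then applying $\mathcal G$, gives

$$\sum_{q\in gQ'}\delta_q=0\qquad\text{for all }g\in\mathcal G.$$

Summing over all of the sets $gQ'$ yields $\sum_{q\in Q}\delta_q=0$. By Lemma 3.1, averaging over the sets that contain a fixed $q^0$ yields

$$\delta_{q^0}+\frac{|Q'|-1}{|Q|-1}\sum_{q\ne q^0}\delta_q=0 .$$

If $Q'\ne Q$, these two equations force $\delta_{q^0}=0$, contrary to Lemma 3.2. So there is only one component.

If $\gamma-y\alpha$ vanishes on the curve, then $(q\alpha)^2=0$ on $Q$. Lemma 2.1 gives $\alpha=0$, and hence $\gamma=0$. ■

## 4 Compatible Inequalities

We now study the inequalities that could belong to a competing program. We continue to assume that $n\ge m+2$, and we fix a positive integer $N$.

**Definition 4.1** *Let $c\notin\operatorname{row}(A)$, let $\alpha,\beta\in\mathbb C^m$ be linearly independent, and let $\gamma\in\mathbb C$. The triple $(\alpha,\beta,\gamma)$ is compatible with $(A,c)$ if there are nonzero complex affine functions $\sigma_k=\gamma_k-y\alpha_k$, $k=1,\dots,N$, with $\sigma_1=\gamma-y\alpha$, such that*

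$$\sum_{k=1}^N\alpha_k\prod_{l\ne k}\sigma_l(y)\in\mathbb C\beta\qquad\text{for all }y\in\mathcal C(A,c). \tag{3}$$

By Theorem 3.1, no $\sigma_k$ vanishes on an arc of the curve. So we may divide (3) by $\prod_k\sigma_k$ and apply Lemma 2.3 to any local expansion of $y$. The substitution $y\mapsto\lambda(y+p)$ shows that compatibility is preserved by

$$(c,\gamma)\mapsto\bigl(\lambda(c+pA),\ \lambda(\gamma+p\alpha)\bigr),\qquad\lambda\in\mathbb C^*,\ p\in\mathbb C^m. \tag{4}$$

It is also preserved by scaling $(\alpha,\gamma)$ or $\beta$. The next lemma shows that it survives limits, even if some of the original hyperplanes move off to infinity.

**Lemma 4.1** *Let $(\alpha,\beta,\gamma^j)$ be compatible with $(A,c^j)$ for $j=1,2,\dots$, and let $|S|\ge m+2$. Suppose that $\gamma^j\to\hat\gamma$, that $c^j_S\to\hat c\notin\operatorname{row}(A_S)$, and that $|c^j_i|\to\infty$ for $i\notin S$. Then $(\alpha,\beta,\hat\gamma)$ is compatible with $(A_S,\hat c)$.*

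**Proof:** After scaling and passing to a subsequence, the functions $\sigma_2^j,\dots,\sigma_N^j$ converge to nonzero affine functions. A point $\hat y$ far out on a branch of $\mathcal C(A_S,\hat c)$ is a nondegenerate solution of the defining equations on the hyperplane $yb=\hat yb$. Apply the Implicit Function Theorem with the parameters $c_S$ and $1/c_i$, $i\notin S$. It gives points $y^j\in\mathcal C(A,c^j)$ that converge to $\hat y$. So the limit of (3) holds at infinitely many points of $\mathcal C(A_S,\hat c)$, and by Theorem 3.1 it holds on the whole curve. ■

**Lemma 4.2** *If $c\notin\operatorname{row}(A)$ and $\alpha,\beta$ are linearly independent, then there is a $\gamma$ for which $(\alpha,\beta,\gamma)$ is not compatible with $(A,c)$.*

**Proof:** By Theorem 3.1, the rational function $d(y\alpha)/d(y\beta)$ is not constant. So it vanishes at some point of the smooth projective model of the curve. Expand $y=\sum_jy_jz^j$ in a local coordinate at that point, and take $\gamma=y_0\alpha$. The order of $\gamma-y\alpha$ is nonzero and exceeds the order of $(y-y_0)\beta$. If the triple were compatible, Lemma 2.3 would make these orders equal. ■

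The following theorem is the main step. It says that the directions of a compatible triple cannot depend on $c$. The idea is that any dependence would let us perturb $c$ until a certain ratio tends to zero, while two spare parameters keep Lemma 2.3 applicable.

**Theorem 4.1** *Let $(A,b)$ be generic, and let $(\alpha,\beta,\gamma)$ be compatible with $(A,c)$. Suppose that either*

1. *$n\ge m+4$ and the entries of $c$ are algebraically independent over $\mathbb K$, or*
2. *$n\ge m+3$ and the entries of $c$ are algebraically independent over $\mathbb K(\alpha,\beta)$.*

*Then $\alpha$ and $\beta$ are multiples of vectors in $\mathbb K^m$.*

**Proof:** By (4) we may assume that $c_1=\dots=c_m=0$. The other $n-m$ entries remain algebraically independent over the stated field. Let $q^1,q^2\in Q$ be points at which $q\alpha$ and $q\beta$ are both nonzero. We claim that

$$\rho=\frac{(q^1\alpha)(q^2\beta)}{(q^1\beta)(q^2\alpha)}\in\mathbb K. \tag{5}$$

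Suppose not, and put $\theta_l=\bigl(\gamma-y_{q^l,0}(c)\,\alpha\bigr)/(q^l\alpha)$ for $l=1,2$.

**Step 1: A valuation with $\nu(\rho)>0$.** Let $Z\subset\mathbb P^1\times\mathbb P^{n-m+1}$ be the Zariski closure over $\mathbb K$ of the point

$$\bigl(\rho,\ [c_{m+1}:\dots:c_n:\theta_1:\theta_2]\bigr).$$

Under either hypothesis, the ratios of $c_{m+1},\dots,c_n$ have transcendence degree at least two over $\mathbb K(\rho)$. So $Z$ maps onto $\mathbb P^1$, and its fiber over $0$ is a projective set of dimension at least two. This fiber meets the two hyperplanes $\theta_1=\theta_2=0$ in a $\mathbb K$-point $[\hat c:0:0]$. We pad $\hat c$ with $m$ leading zeros. Since $\hat c\neq0$, we have $\hat c\notin\operatorname{row}(A)$.

Let $F$ be the field generated over $\mathbb K$ by $c$, $\beta$, and all $\alpha_k$ and $\gamma_k$ in (3). A Noetherian local domain that is not a field is dominated by a discrete valuation ring of any finitely generated extension of its fraction field [9, Proposition 7.1.7]. Apply this to the local ring of $Z$ at our point. We obtain a valuation $\nu$ of $F$ that is trivial on $\mathbb K$ and has $\nu(\rho)>0$.

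Normalize $\hat c$ so that some $\hat c_i$ is $1$, and apply (4) with $p=0$ and $\lambda=1/c_i$. This multiplies each $\theta_l$ by $\lambda$. Now the entries of $c$ have nonnegative value, $c$ reduces to $\hat c$ in the residue field, and $\nu(\theta_l)>0$. Scale $(\alpha,\gamma)$ and $\beta$ so that the least value among the entries of $\alpha$, and among those of $\beta$, is zero. This changes neither $\rho$ nor $\theta_l$. The definition of $\theta_1$ now gives $\nu(\gamma)\ge0$.

**Step 2: The same valuation has $\nu(\rho)=0$.** Fix $l$, put $q=q^l$, and consider the series

$$\sigma=\gamma-y_q(z)\,\alpha\qquad\text{and}\qquad f=\bigl(y_q(z)-y_{q,0}(c)\bigr)\beta .$$

By Lemma 2.2, their coefficients have nonnegative value. Their reductions are nonconstant affine functions evaluated on a branch of $\mathcal C(A,\hat c)$. By Theorem 3.1, the coordinates of that branch and the constant $1$ are linearly independent over $\mathbb K$, and hence over the residue field. So both reductions are nonzero, which means that

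$$\nu_0(\sigma)=\nu_0(f)=0 .$$

The terms beyond the first coefficient of value zero do not affect $\nu_t$. Thus $\nu_t(\sigma)$ and $\nu_t(f)$ are continuous functions of $t\ge0$ with finitely many linear pieces. Their slopes are $\operatorname{ind}_t(\sigma)$ and $\operatorname{ind}_t(f)$.

The coefficients of $z^{-1}$ and $z^0$ in $\sigma$ are $-q\alpha$ and $\theta_l\,q\alpha$. Since $\nu(\theta_l)>0$, the index of $\sigma$ is never zero. By Lemma 2.3, the two slopes agree at every irrational $t>0$. Hence $\nu_t(\sigma)=\nu_t(f)$ for all $t\ge0$.

For large $t$ the term in $z^{-1}$ dominates both series, so $\nu(q\alpha)=\nu(q\beta)$. This holds for $l=1,2$ and gives $\nu(\rho)=0$. The contradiction proves (5).

**Step 3: The directions.** By Lemma 2.1, some $q^1\in Q$ has $(q^1\alpha)(q^1\beta)\neq0$. Scale so that $q^1\alpha=q^1\beta$. By (5), each $q\in Q$ satisfies either $q\beta=0$ or $q\alpha=\lambda_q\,q\beta$ with $\lambda_q\in\mathbb K$.

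Let $\alpha',\beta'$ be the images of $\alpha,\beta$ under an automorphism of $\mathbb C$ over $\mathbb K$. They satisfy the same equations. So the quadratic form

$$(y\alpha)(y\beta')-(y\alpha')(y\beta)$$

vanishes on $Q$, and it is zero by Lemma 2.1. Since $\alpha$ and $\beta$ are independent, unique factorization makes $\alpha'$ a multiple of $\alpha$ and $\beta'$ a multiple of $\beta$. The ratios of the entries of each vector are therefore fixed by every such automorphism, and so they lie in $\mathbb K$. ■

## 5 Characterizing the Programs That Share an Arc

Theorem 4.1 restricts the normal of a competing inequality. To locate the inequality, we send the original hyperplanes to infinity one or two at a time.

**Theorem 5.1** *Let $m\ge2$ and $n\ge m+4$, and let $(A,b,c)$ be admissible and generic. Let $(A',b',c')$ be any admissible data with $A'\in\mathbb R^{m\times N}$, where $N$ is arbitrary. Then $DCP_{(A,b,c)}\cap DCP_{(A',b',c')}$ is infinite if, and only if, it is nonempty and both of the following hold.*

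1. *The objective $b'$ is a nonzero multiple of $b$.*
2. *For some integer $w\ge1$, the system $yA'\le c'$ consists of exactly $w$ positive multiples of each inequality $ya_i\le c_i$, together with any number of inequalities whose normals are parallel to $b$.*

**Proof:** Suppose that the two conditions hold and that $y(\mu^0)$ is a common point. For $\mu$ near $\mu^0$, the point $y(\mu)$ is strictly feasible for the second program, and $\sum_ka'_k/(c'_k-y(\mu)a'_k)$ is a multiple of $b'$. The factor is positive at $\mu^0$, and hence nearby. So the paths share an arc.

Now suppose that the intersection is infinite.

**Step 1: A change of coordinates.** Multiply $A,b,A',b'$ on the left by a real $m\times m$ matrix whose entries are algebraically independent over all of the data. This moves both paths by the same linear map and keeps $(A,b,c)$ generic.

Afterwards, let $v$ be $b'$ or a column of $A'$. If $v$ is not parallel to $b$, then the $2m$ entries of $v$ and $b$ are algebraically independent. The field $\bigcap_i\mathbb K_i$ is algebraic over $\mathbb Q(b)$, because its elements are annihilated by the partial derivatives in all entries of $A$. Since $m\ge2$, we conclude that

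$$v\text{ is a multiple of a vector in }\mathbb K_i^m\text{ for every }i\quad\Longrightarrow\quad v\text{ is parallel to }b. \tag{6}$$

**Step 2: An equation for each competing inequality.** The slacks of the second program satisfy (3), with $\beta=b'$, at infinitely many points of $\mathcal C(A,c)$. By Theorem 3.1 they do so on the whole curve. Let $y\alpha\le\gamma$ be a competing inequality whose normal is not parallel to $\beta$. Then $(\alpha,\beta,\gamma)$ is compatible with $(A,c)$. By the first case of Theorem 4.1, we may rescale so that $\alpha,\beta\in\mathbb K^m$.

Keep $\alpha$ and $\beta$ fixed, and define

$$\Sigma=\{(\tilde c,\tilde\gamma)\in\mathbb C^{n+1}:\ \tilde c\notin\operatorname{row}(A),\ (\alpha,\beta,\tilde\gamma)\text{ is compatible with }(A,\tilde c)\}.$$

By quantifier elimination, $\Sigma$ is constructible over $\mathbb K$, so its Euclidean and Zariski closures agree. By Lemma 4.1 it is closed in the set where $\tilde c\notin\operatorname{row}(A)$. By Lemma 4.2 it is not all of that set.

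The point $(c,\gamma)$ has transcendence degree at least $n$ over $\mathbb K$. It therefore lies on a component of the closure of $\Sigma$ that is a hypersurface $R=0$, with $R\in\mathbb K[\tilde c,\tilde\gamma]$ irreducible. The connected group (4) preserves this component, so $R$ is homogeneous. Since the entries of $c$ are algebraically independent over $\mathbb K$, the polynomial $R$ involves $\tilde\gamma$.

**Step 3: Removing one hyperplane.** Let $d_i\geq 0$ be the degree of $R$ in $\tilde c_i$, and let $R_i(\tilde c_{-i},\tilde\gamma)$ be the leading coefficient. As $\tilde c_i\to\infty$, the quotient $R/\tilde c_i^{\,d_i}$ converges locally uniformly to $R_i$. Hurwitz's Theorem and Lemma 4.1 give

$$R_i(\hat c,\hat\gamma)=0,\ \ \hat c\notin\operatorname{row}(A_{-i})\quad\Longrightarrow\quad(\alpha,\beta,\hat\gamma)\text{ is compatible with }(A_{-i},\hat c). \tag{7}$$

Suppose that every $R_i$ involves $\tilde\gamma$. Then each polynomial $R_i(c_{-i},\cdot)$ is nonconstant and has a root. The entries of $c_{-i}$ are algebraically independent over $\mathbb K\supset\mathbb K_i(\alpha,\beta)$, and $n-1\ge m+3$. So (7) and the second case of Theorem 4.1 show that $\alpha$ and $\beta$ are multiples of vectors in $\mathbb K_i^m$ for every $i$. By (6), both are parallel to $b$, which contradicts their independence.

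Hence some $R_i$ does not involve $\tilde\gamma$. If this $R_i$ were nonconstant, its zero set in $\mathbb C^{n-1}$ would have dimension $n-2>m$ and would contain some $\hat c\notin\operatorname{row}(A_{-i})$. Then (7) would apply to every $\hat\gamma$, contrary to Lemma 4.2. So $R_i$ is constant, and we may take $R$ to be monic of positive degree in $\tilde c_i$.

**Step 4: Removing two hyperplanes.** Suppose that $R$ involves $\tilde c_j$ for some $j\neq i$. Let $S$ be the complement of $\{i,j\}$, so that $|S|\ge m+2$. For a dense set of values of $(\tilde c_S,\tilde\gamma)$, some coefficient of $R$, viewed as a polynomial in $\tilde c_i$, is nonconstant in $\tilde c_j$. As $\tilde c_j\to\infty$, this coefficient tends to infinity. Since $R$ is monic, so does a root $\tilde c_i$ of largest modulus.

By Lemma 4.1, the triple $(\alpha,\beta,\tilde\gamma)$ is compatible with $(A_S,\tilde c_S)$ for a dense set of $(\tilde c_S,\tilde\gamma)$. The same lemma, applied to $A_S$, extends this to all $\tilde\gamma$ and all $\tilde c_S\notin\operatorname{row}(A_S)$. This contradicts Lemma 4.2.

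So $R$ is an irreducible form in $\tilde c_i$ and $\tilde\gamma$ alone, and its zero set is $\tilde\gamma=\lambda\tilde c_i$ for some $\lambda$. Invariance under (4) gives $\alpha=\lambda a_i$. Thus the competing inequality is a multiple of $ya_i\le c_i$. In its original real scaling the factor is positive, because the two programs share a strictly feasible point.

**Step 5: The objective and the multiplicities.** Let $w_i$ count the competing inequalities that are multiples of $ya_i\le c_i$ and whose normals are not parallel to $b'$. We have shown that

$$\sum_{i=1}^nw_i\frac{a_i}{s_i(y)}\in\mathbb Cb'\qquad\text{on }\mathcal C(A,c). \tag{8}$$

Some $w_i$ is positive because $A'$ has rank $m\ge2$. At least two are positive, since otherwise (8) would make that one $a_i$ parallel to $b'$.

Let $|B|=m$, let $y^B=c_BA_B^{-1}$, and let $v$ be the single element of $Q(A_B)$. By genericity, $s_i(y^B)\neq0$ for $i\notin B$. For $y=y^B+\varepsilon Y$ with $Yb=1$, the equations of the curve are

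$$\sum_{i\in B}\frac{a_i}{Ya_i}-\varepsilon\sum_{i\notin B}\frac{a_i}{s_i(y)}\in\mathbb Cb.$$

Since $v$ is nondegenerate, they have solutions $Y\to v$ as $\varepsilon\to0$. Multiplying (8) by $\varepsilon$ and taking the limit gives

$$\sum_{i\in B}w_i\frac{a_i}{va_i}\in\mathbb Cb',\qquad\text{while}\qquad\sum_{i\in B}\frac{a_i}{va_i}=mb. \tag{9}$$

For each $j$ we can choose $B$ with $j\notin B$ and $w_B\ne0$. The first sum in (9) is then a nonzero vector in $\mathbb K_j^m$. So $b'$ is parallel to $b$ by (6). Comparing coefficients in (9) now shows that $w_i$ is constant on every $B$. Since $m\ge2$, all of the $w_i$ are equal. ■

In particular, if $N\le n$ and the paths share an arc, then the two systems agree up to order and positive scaling. By Theorem 1.1, the entire paths then coincide.

A bound on $N$ also lets us replace the arc by finitely many points. Similar counts are familiar in parameter identification [13].

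**Corollary 5.1** *Let $(A,b,c)$ be as in Theorem 5.1, and let $J=m(N+1)$. For almost every $(\mu_1,\dots,\mu_J)>0$, each admissible program with at most $N$ inequalities whose path contains $y(\mu_1),\dots,y(\mu_J)$ satisfies conditions 1 and 2.*

**Proof:** Take the $\mu_j$ to be algebraically independent over $\mathbb Q(A,b,c)$. Scale the competing objective and each competing inequality by positive factors so that each has a coefficient $\pm1$. The field $E$ generated by both sets of data then has transcendence degree at most $mN+m-1<J$ over $\mathbb Q(A,b,c)$. So some $\mu_j$ is transcendental over $E$. The set of $\mu$ for which $y(\mu)$ lies on the competing path is semialgebraic over $E$ and contains this $\mu_j$. It therefore contains an interval, and Theorem 5.1 applies. ■

The next corollary covers rational data.

**Corollary 5.2** *For $m\ge2$, $n\ge m+4$, and each $N$, there is a nonzero integer polynomial $\Pi$ with the following property. If $(A,b,c)$ is admissible and $\Pi(A,b,c)\ne0$, then the conclusion of Theorem 5.1 holds for all competitors with at most $N$ inequalities.*

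**Proof:** The intersection is infinite exactly when it contains $y(\mu)$ for an interval of values of $\mu$. So by the Tarski–Seidenberg Theorem, the admissible data for which the conclusion fails form a semialgebraic set defined over $\mathbb Q$. This set contains no generic point, and hence it has empty interior. It therefore lies in the zero set of a nonzero integer polynomial. ■

The following examples show that neither genericity nor a lower bound on $n-m$ can be dropped.

**Example 5.1** Let $n=m+1$ and $P(t)=\prod_{i=1}^n(t-t_i)$, where $t_1<\dots<t_n$. Identify $\mathbb R^m$ with the affine space of linear functionals $L$ on the polynomials of degree at most $m$ that satisfy $L(P')=1$. The functions $s_i=L\bigl(P/(t-t_i)\bigr)$ are the barycentric coordinates of a simplex, over which we maximize $\sum_i t_is_i$. Every program over a simplex whose objective separates the vertices has this form.

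For $\tau>t_n$, define $L_\tau(h)=h(\tau)/P'(\tau)$. With $\mu=P(\tau)/P'(\tau)$ we have $t_i+\mu/s_i(L_\tau)=\tau$ for all $i$, so $L_\tau$ is on the central path. Now replace $P$ by $P+\varepsilon$ for small $\varepsilon$. This changes neither the affine space nor $L_\tau$, but it moves the vertices $L_{t_i}$. So a continuum of different simplices share an arc, even for generic data.

**Example 5.2** Let $m=2$, $n\ge3$, and $-\pi/n<\phi<0$. Put $\kappa=\cos(\pi/n)$, $\phi_j=\phi+2\pi j/n$, and

$$\ell_j(y)=\cos\phi_j+y_1\sin\phi_j-\kappa y_2,\qquad j=1,\dots,n.$$

Maximize $y_1$ subject to $\pm\ell_j\ge0$, with the signs chosen to make $(0,1)$ strictly feasible. On the hyperbola $y=(\tan\theta,\sec\theta)$ we have $\ell_j=(\cos(\theta-\phi_j)-\kappa)/\cos\theta$. The Chebyshev polynomial $T_n$ satisfies

$$\prod_{j=1}^n\bigl(t-\cos(\theta-\phi_j)\bigr)=2^{1-n}\bigl(T_n(t)-\cos n(\theta-\phi)\bigr),$$

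with $T_n(\kappa)=-1$ and $T_n'(\kappa)=0$. Taking the logarithmic derivative at $t=\kappa$ gives $\sum_j1/\ell_j=0$. So along the hyperbola, the left side of (1) is parallel to $(1,0)^T$. At $\theta=0$ the factor is $-n\tan(n\phi/2)>0$.

Hence every one of these paths contains an arc of the hyperbola around $(0,1)$. Different values of $\phi$ give programs with the same objective and no inequality in common.

## 6 Conclusions and Future Research

For generic programs with $m\ge2$ variables and at least $m+4$ inequalities, any arc of the central path determines the line spanned by the objective and every inequality, including the redundant ones. Only scaling, uniform repetition, and added inequalities parallel to the objective go undetected, however large the competing program is.

Three questions remain. First, the result fails for $n=m+1$, and we do not know whether it holds for $n=m+2$ or $n=m+3$. The proof of Theorem 4.1 uses three projective parameters of $c$, and those cases have fewer. Second, Corollary 5.2 gives no explicit description of the exceptional data, and it does not show that any rational program is identified among competitors of all sizes. Third, our argument gives no algorithm for recovering the inequalities from sampled points, and no bound on the effect of errors in those points.
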